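\documentclass[12pt,a4paper,reqno,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{example}[lemma]{Example}
\newtheorem{setting}[lemma]{Setting}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\err}{\mathfrak{e}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\cost}{\mathfrak{C}}

\title[Sharp $L^p$-errors and limit theorems for MLP approximations]{Multilevel Picard approximations converge in $L^p$-sense for every Monte Carlo base $m\geq 2$ and satisfy central limit theorems when approximating semilinear parabolic partial differential equations}
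\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We prove that multilevel Picard approximations with $n$ levels and Monte Carlo base $m\geq2$, applied to semilinear Kolmogorov PDEs with time horizon $T$ and a $c$-Lipschitz nonlinearity, have worst-case $L^p$-error $m^{-n/2}\exp(cT\sqrt{(m+1)n/2}+O(m))$ for every $p\in[2,\infty)$. This error tends to zero along a sequence of bases if and only if the bases are eventually at least $2$. For nonlinearities with H\"older continuous derivative and exactly simulated, nondegenerate forward processes, we identify the coefficient of $\sqrt{(m+1)n}$ for each individual PDE and prove a central limit theorem for every fixed base.
\end{abstract}
\maketitle

\section{Introduction}
Semilinear parabolic partial differential equations (PDEs) in many space variables arise, for instance, in the pricing of derivatives under default risk, and they are beyond the reach of grid based methods. Multilevel Picard (MLP) approximations solve them at a cost which is polynomial in the dimension and in the reciprocal of the accuracy. The scheme has two parameters, the number $n$ of levels and the \emph{base} $m$. Level $\ell$ is sampled $m^{n-\ell}$ times.

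So far the choice of the base has been dictated by the available upper error bounds. MLP approximations go back to \cite{EHJK}, which treats smooth semilinear heat equations. For a time horizon $T$ and a $c$-Lipschitz nonlinearity, \cite{HJKNW} bounds the $L^2$-error by a multiple of $(1+2cT)^ne^{m/2}m^{-n/2}$ and takes $m=n$. Next, \cite{GJW} admits bases which tend to infinity at most linearly in $n$, and \cite{HJKN} carries the bound over to nonconstant coefficients. Estimates in $L^p$ are proved in \cite{HJKP,HN22,NN}. In particular, Neufeld and Nguyen \cite[Theorem~2.3]{NN} bound the $L^p$-error, relative to a Lyapunov function, by
\begin{align}\label{old}
2(p-1)^{n/2}e^{5cTn}\exp(m^{p/2}/p)\,m^{-n/2}.
\end{align}
This expression does not tend to zero if $m=n$ and $p>2$, nor if $m\leq (p-1)e^{10cT}$ is fixed. Both \cite{HJKP} and \cite{NN} therefore use the slowly growing bases
\begin{align}\label{slow}
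M_n=\lfloor\exp(\sqrt{\ln n})\rfloor,
\end{align}
and \cite{NN} singles out this sequence as the main technical point of its complexity theorem.

Much less is known about the true size and the distribution of the error. Sharp rates for the underlying deterministic Picard iterations are found in \cite{HKN}. A lower bound in terms of the dimension is proved in \cite{HN25} for a gradient-dependent equation, and \cite{BDFJK} develops a different scheme for the gradient-dependent case. Central limit theorems for ordinary multilevel Monte Carlo estimators are established in \cite{BK,GLP}. They do not cover MLP approximations, whose level differences are produced by the scheme itself. We are not aware of a matching lower error bound or of a limit theorem for the scheme in \cite{HJKNW,HJKN,NN}.

We ask which restrictions on the base belong to the scheme rather than to its analysis, and what the error looks like once the other restrictions are dropped. The answer has three parts.
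\begin{enumerate}[(A)]
\item Convergence in $L^p$ requires only $m\geq2$, whatever the values of $p$, $c$, and $T$. The factor in front of $m^{-n/2}$ in \eqref{old} can be replaced by $\exp(cT\sqrt{(m+1)n/2}+O(m))$, and this is sharp (Theorem~\ref{main1}).
\item For each sufficiently regular PDE we compute the exact coefficient of $\sqrt{(m+1)n}$ in the exponent. It does not depend on $p$ (Theorem~\ref{main2}(i)).
\item For these PDEs and every fixed base the error is asymptotically normal (Theorem~\ref{main2}(ii)). For arbitrary Lipschitz nonlinearities, and for growing bases such as \eqref{slow}, the fluctuations are asymptotically normal along a set of levels of density one (Theorem~\ref{main3}).
\end{enumerate}

\subsection{Notations}
We write $\N=\{1,2,\ldots\}$, $\N_0=\N\cup\{0\}$, and $\lVert Y\rVert_p=(\E[|Y|^p])^{1/p}$. The symbol $\Rightarrow$ stands for convergence in distribution. We put $(2k-1)!!=(2k)!/(2^kk!)$ for $k\in\N_0$, and $\binom{j}{k}=0$ for all integers $j<k$. A set $\mathcal{S}\subseteq\N$ has density one if $\#(\mathcal{S}\cap[1,N])/N\to1$.

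\subsection{A mathematical framework for MLP approximations}
We work in the abstract framework of \cite[Setting~2.1]{NN}.
\begin{setting}\label{set}
Let $d\in\N$, $c,T\in(0,\infty)$, $L=cT$, $q\in[2,\infty)$, $f\in C(\R,\R)$, $g\in C(\R^d,\R)$, $V\in C([0,T]\times\R^d,[1,\infty))$, and $\Theta=\bigcup_{n\in\N}\Z^n$. Let $\ft^\theta$, $\theta\in\Theta$, be independent and uniformly distributed on $[0,1]$. Let $X^\theta=(X^{\theta,t,x}_s)_{0\leq t\leq s\leq T,\,x\in\R^d}$, $\theta\in\Theta$, be i.i.d., jointly measurable, $\R^d$-valued random fields, independent of $(\ft^\theta)_{\theta\in\Theta}$. For all $0\leq t\leq s\leq T$, $x\in\R^d$, $y,z\in\R$ suppose that
\begin{gather*}
|g(x)|\leq V(T,x),\qquad T|f(0)|\leq V(t,x),\qquad |f(y)-f(z)|\leq c|y-z|,\\
\lVert V(s,X^{0,t,x}_s)\rVert_q\leq V(t,x).
\end{gather*}
Write $\eta^\theta(t,x)=(t+(T-t)\ft^\theta,X^{\theta,t,x}_{t+(T-t)\ft^\theta})$. For $m,n\in\N$, $\theta\in\Theta$ let $U^\theta_{-1,m}=U^\theta_{0,m}=0$ and
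\begin{align}\label{mlp}\begin{split}
&U^\theta_{n,m}(t,x)=\frac1{m^n}\sum_{i=1}^{m^n}g(X_T^{(\theta,0,-i),t,x})\\
&\quad+\sum_{\ell=0}^{n-1}\frac{T-t}{m^{n-\ell}}\sum_{i=1}^{m^{n-\ell}}
\bigl(f\circ U^{(\theta,\ell,i)}_{\ell,m}-\mathbf{1}_{\N}(\ell)\,f\circ U^{(\theta,-\ell,i)}_{\ell-1,m}\bigr)\bigl(\eta^{(\theta,\ell,i)}(t,x)\bigr).
\end{split}\end{align}
Let $u\colon[0,T]\times\R^d\to\R$ be the measurable function with $\sup|u|/V<\infty$ and
\begin{align}\label{sfpe}
u(t,x)=\E[g(X_T^{0,t,x})]+\int_t^T\E[f(u(s,X^{0,t,x}_s))]\,ds.
\end{align}
\end{setting}
The function $u$ exists and is unique by \cite[Proposition~2.2]{HJKN}; see also \cite[Theorem~2.3(i)]{NN}. If $X^0$ is a diffusion with generator $\mathcal{A}$, then \eqref{sfpe} is the Feynman--Kac form of the PDE $\partial_tu+\mathcal{A}u+f(u)=0$ with $u(T,\cdot)=g$. No Markov property is required, so $X^0$ may also be an Euler--Maruyama approximation.

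For given $c$, $T$, and $p\in[2,\infty)$ we define the \emph{worst-case error}
\begin{align*}
\cE_p(n,m)=\sup\frac{\lVert U^0_{n,m}(t,x)-u(t,x)\rVert_p}{V(t,x)}.
\end{align*}
The supremum runs over all instances of Setting~\ref{set} with these $c,T$ and with $q=p$, in all dimensions, and over all $(t,x)$. We measure cost by the number $\cost_{n,m}$ of samples of the forward process in \eqref{mlp}. Thus $\cost_{-1,m}=\cost_{0,m}=0$ and
\begin{align}\label{costdef}
\cost_{n,m}=m^n+\sum_{\ell=0}^{n-1}m^{n-\ell}(1+\cost_{\ell,m}+\cost_{\ell-1,m}).
\end{align}

\subsection{MLP approximations converge in $L^p$-sense for every base $m\geq2$}
\begin{theorem}\label{main1}
Let $c,T\in(0,\infty)$, $L=cT$, and $p\in[2,\infty)$.
\begin{enumerate}[(i)]
\item There exists $C\in(0,\infty)$, depending only on $p$ and $L$, such that for all $n\geq1$, $m\geq2$ we have
\begin{align*}
e^{-Cm}\leq\frac{\cE_p(n,m)}{m^{-n/2}\exp\bigl(L\sqrt{(m+1)n/2}\bigr)}\leq e^{Cm}.
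\end{align*}
\item A sequence $(M_n)_{n\in\N}\subseteq\N$ satisfies $\cE_p(n,M_n)\to0$ if and only if $M_n\geq2$ for all sufficiently large $n$.
\item As $\epsilon\to0$ we have
\begin{align*}
\min\{\cost_{n,m}\colon n,m\in\N,\ \cE_p(n,m)\leq\epsilon\}=\epsilon^{-2-\frac{\ln4+o(1)}{\ln\ln(1/\epsilon)}}.
\end{align*}
\end{enumerate}
\end{theorem}
For fixed $m$, item (i) determines the worst-case error up to a constant factor. For $m=n$ it gives $\cE_p(n,n)=e^{O(n)}n^{-n/2}$, so the classical diagonal choice works in every $L^p$. The exponent $p$ enters only through the term $Cm$. This dependence is real: Lemma~\ref{gap} shows that $\cE_4$ can exceed $\cE_2$ by an exponential factor when $m$ is proportional to $n$. Item (iii) gives the exact cost of the optimally tuned scheme \eqref{mlp}, and its correction term is the same for all $p$, $c$, and $T$.

Item (i) also applies to the Euler--Maruyama version of the scheme. Under the hypotheses of \cite[Theorem~1.1]{NN}, the proofs of that theorem and of \cite[Lemma~2.4]{NN} show that the Euler--Maruyama approximation with $K$ steps satisfies Setting~\ref{set}, that it changes $u$ by $O(K^{-1/2})$, and that the total effort is $O(K(3m)^n)$. All constants there are polynomial in $d$. Take $K=m^n$ and use (i) instead of \eqref{old}. Then every fixed $m\geq2$ reaches $L^p$-accuracy $\epsilon$ with effort $O(d^{C}\epsilon^{-r})$ for each $r>4+2\ln3/\ln m$. In particular, the base $m=2$ overcomes the curse of dimensionality on every time horizon.

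\subsection{MLP approximations are asymptotically normal}
We call the forward process \emph{Markov} if for all $t\leq s\leq r$, $x\in\R^d$, and measurable $h\geq0$ we have almost surely
\begin{align}\label{markov}
\E\bigl[h(X^{0,t,x}_r)\,\big|\,(X^{0,t,x}_{s'})_{s'\in[t,s]}\bigr]=\E[h(X_r^{0,s,y})]\big|_{y=X_s^{0,t,x}}.
\end{align}
This holds for solutions of stochastic differential equations with Lipschitz coefficients.
\begin{theorem}\label{main2}
Assume Setting~\ref{set} with $q>4$ and a Markov forward process. Let $f$ be differentiable with globally H\"older continuous derivative, and let $\Var[g(X_T^{0,s,y})]>0$ for all $s<T$, $y\in\R^d$. Let $t\in[0,T)$, $x\in\R^d$, and
\begin{align}\label{gamma}
\Gamma(t,x)=\operatorname{ess\,sup}\int_t^T(T-s)\,\bigl|f'(u(s,X_s^{0,t,x}))\bigr|^2\,ds.
\end{align}
\begin{enumerate}[(i)]
\item For every $p\in[2,q/2]$ and every integer sequence with $2\leq M_n=o(n)$ we have
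\begin{align*}
\lVert U^0_{n,M_n}(t,x)-u(t,x)\rVert_p=M_n^{-n/2}\exp\Bigl(\bigl(\sqrt{\Gamma(t,x)}+o(1)\bigr)\sqrt{(M_n+1)n}\Bigr).
\end{align*}
\item For every fixed $m\geq2$ we have, as $n\to\infty$,
\begin{align*}
\frac{U^0_{n,m}(t,x)-u(t,x)}{\sqrt{\Var[U^0_{n,m}(t,x)]}}\Rightarrow\mathcal{N}(0,1).
\end{align*}
\end{enumerate}
\end{theorem}
The constant in \eqref{gamma} is an essential supremum, not an expectation. The error is thus governed by the least favourable paths of the forward process, however unlikely they are.

In (ii) the centering is the solution itself. Let $\bar U$ and $S^2$ be the sample mean and sample variance of a fixed number $k\geq2$ of independent runs. By the continuous mapping theorem, $\sqrt{k}(\bar U-u(t,x))/S$ converges to Student's distribution with $k-1$ degrees of freedom. This yields asymptotically exact confidence intervals for $u(t,x)$ without a reference solution.

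The next theorem needs neither smoothness nor the Markov property, and it covers the bases \eqref{slow}. In return it allows a sparse set of exceptional levels.
\begin{theorem}\label{main3}
Assume Setting~\ref{set}, let $(t,x)$ satisfy $\Var[g(X_T^{0,t,x})]>0$, and let $(M_n)$ be an integer sequence with $2\leq M_n=o(n^{1/3})$. Then there exist $(s_n)\subseteq(0,\infty)$ and a set $\mathcal{S}\subseteq\N$ of density one such that
\begin{align*}
\frac{U^0_{n,M_n}(t,x)-\E[U^0_{n,M_n}(t,x)]}{s_n}\Rightarrow\mathcal{N}(0,1)\qquad\text{as }\mathcal{S}\ni n\to\infty.
\end{align*}
If $q\geq4$ and $f$ has a globally H\"older continuous derivative, then the expectation may be replaced by $u(t,x)$.
\end{theorem}

\subsection{An example}
Let $X^{0,t,x}_s=x+W_s-W_t$ for a Brownian motion $W$, and let $g$ be bounded and nonconstant. Then $u$ is continuous and the variance condition in Theorem~\ref{main2} holds. The integral in \eqref{gamma} is a continuous functional of the path, and Wiener measure has full support. Using paths which are piecewise constant apart from short transitions we obtain
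\begin{align*}
\Gamma(t,x)=\int_t^T(T-s)\sup_{y\in\R^d}|f'(u(s,y))|^2\,ds.
\end{align*}
\begin{example}
Take $T=1$, $f=\sin$, and $g(x)=1/(2+\frac25\lVert x\rVert^2)$. These are the data of \cite[Example~1.2]{NN} without the drift. Since $|u(s,y)|\leq e\,\E[g(y+W_{1-s})]\to0$ as $\lVert y\rVert\to\infty$, we get $\Gamma(0,x)=1/2$ in every dimension. This equation therefore attains the worst-case coefficient of Theorem~\ref{main1}(i).
\end{example}

\subsection{Sketch of the proofs}
The normalized variances $w_n=m^n\Var[U^0_{n,m}]$ obey, up to small corrections, the two-step recursion $w_{n+1}=w_n+\cK(w_n+mw_{n-1})$, where $\cK$ is a Volterra operator in time. Its solution behaves like $\sum_k\binom nk(m+1)^k\cK^kw_1$. Since $\cK^k$ decays like $1/k!$, the terms with $k$ of order $\sqrt{mn}$ dominate.

Two points keep the estimates sharp. First, we treat the bias separately from the variance, because it is integrated in time in the $L^1$-sense. The same effect underlies the factorial convergence of Picard iterations in \cite{HKN}. Second, we use Rosenthal's inequality \cite{Ros} where \cite{HJKP,NN} use the Marcinkiewicz--Zygmund inequality. The constant in front of the variance is then paid once, instead of once per level.

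For the central limit theorem we show that the top $o(\sqrt n)$ levels carry a vanishing share of the variance. Each remaining level averages so many samples that Lyapunov's condition follows from Theorem~\ref{main2}(i). For Theorem~\ref{main3} we show that each level at which a Lindeberg-type condition fails enlarges a suitable scale by a definite factor. The scale grows subexponentially, so such levels are rare.

Section~\ref{s2} contains the proof of Theorem~\ref{main1}, Section~\ref{s3} that of Theorem~\ref{main2}(i), and Section~\ref{s4} those of the limit theorems.

\subsection{Future works}
We do not know whether the exceptional levels in Theorem~\ref{main3} can occur. Our limit theorems concern a fixed forward process, so they do not cover Euler--Maruyama grids which are refined with $n$. It would also be interesting to find the exact exponential rate of $\cE_p(n,m)$ when $m/n$ has a positive limit.

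\section{Worst-case errors of MLP approximations}\label{s2}
Replacing $t$ by $t/T$ and $f$ by $Tf$ leaves the scheme, $L$, and $\Gamma$ unchanged. From now on we therefore assume Setting~\ref{set} with $T=1$ and $c=L$.

\subsection{Bias and variance of MLP approximations}
We write $X=X^0$, $\eta=\eta^0$, $U_n=U^0_{n,m}$, $U'_n=U^1_{n,m}$, $\tau(t,x)=1-t$, $\varsigma(t,x)=\Var[g(X_1^{t,x})]$, and
\begin{gather*}
\err_n=U_n-u,\qquad\beta_n=\E[\err_n],\qquad v_n=\Var[U_n],\\
Z_n=m^{n/2}(U_n-\E[U_n]),\qquad w_n=\E[Z_n^2]=m^nv_n.
\end{gather*}
These are functions of $(t,x)$, and relations between them are meant pointwise. Let
\begin{align*}
(\cI h)(t,x)=\int_t^1\E[h(s,X_s^{t,x})]\,ds=(1-t)\,\E[h(\eta(t,x))].
\end{align*}
We call a measurable function $h\geq0$ \emph{excessive} if $\E[h(s,X_s^{t,x})]\leq h(t,x)$ for all $t\leq s$ and $x$. By Jensen's inequality, $V^r$ is excessive for $r\in[0,q]$. For excessive $h$, measurable $\phi\geq0$, and $j\in\N_0$ we have
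\begin{align}\label{exc}
\cI[\phi(\tau)h]\leq h\int_0^\tau\phi(r)\,dr\qquad\text{and hence}\qquad\cI^jh\leq\frac h{j!}.
\end{align}
Finally, for $\ell\in\N$ let
\begin{gather*}
\Delta_\ell=f(U_\ell(\eta))-f(U'_{\ell-1}(\eta)),\qquad D_\ell=m^{\ell/2}\tau(\Delta_\ell-\E[\Delta_\ell]),
\end{gather*}
and let $D_0(t,x)=g(X_1^{t,x})-\E[g(X_1^{t,x})]$. The following facts are standard; cf.\ \cite[Section~3]{HJKN}.

\begin{lemma}\label{basic}
Let $m\in\N$ and $n\in\N_0$.
\begin{enumerate}[(i)]
\item We have $|u|\leq2e^LV$ and $\sup\lVert U_n\rVert_q/V<\infty$.
\item We have $\beta_0=-u$ and $\beta_{n+1}=\cI\bigl[\E[f(U_n)]-f(u)\bigr]$.
\item At each $(t,x)$ there are independent random variables $D_{\ell,i}$, with $D_{\ell,i}$ distributed as $D_\ell$, such that
\begin{align}\label{array}
Z_n=\sum_{\ell=0}^{n-1}\sum_{i=1}^{m^{n-\ell}}m^{-(n-\ell)/2}D_{\ell,i}.
\end{align}
In particular $w_0=0$, $w_1=\varsigma\leq V^2$, and $w_{n+1}=w_n+\E[D_n^2]$.
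\item For $p\in[2,q]$ and $\ell\in\N$ we have $\tau^p\,\E[|\Delta_\ell|^p]\leq(2L)^p\,\cI\bigl[\lVert\err_\ell\rVert_p^p+\lVert\err_{\ell-1}\rVert_p^p\bigr]$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{basic}]
The field $U^\theta_{n,m}$ depends only on the random inputs whose index strictly extends $\theta$, and its law does not depend on $\theta$. Hence $U_\ell$, $U'_{\ell-1}$, and $\eta$ are independent, and so are the summands in \eqref{mlp}. Item (i) follows from Gronwall's inequality applied to \eqref{sfpe} and from induction on $n$. Taking expectations in \eqref{mlp} produces a telescoping sum, which gives (ii). The terms with $\ell=0$ in the second line of \eqref{mlp} are deterministic, so centering \eqref{mlp} gives (iii). Item (iv) follows from $|\Delta_\ell|\leq L|(U_\ell-u)(\eta)|+L|(U'_{\ell-1}-u)(\eta)|$ by conditioning on $\eta$.
\end{proof}

\subsection{Upper error bounds for MLP approximations}
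The bounds below contain a free parameter $\fm\leq m$. The choice $\fm=m$ gives the sharp rate, and $\fm=2$ gives a bound which is uniform in $m$.
\begin{lemma}[$L^2$-error]\label{l2}
For all $n\in\N_0$, $m\in\N$, $\fm\in[1,m]$ we have
\begin{align*}
\fm^{n/2}\lVert\err_n\rVert_2\leq4e^L\exp\Bigl(L\sqrt{(\fm+1)/2}\,(\sqrt n+4)\Bigr)V.
\end{align*}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{l2}]
For $\nu>0$ and $r\geq0$ let $F_\nu(r)=\cosh(Lr\sqrt{2\nu})$. This function is nondecreasing in $\nu$. Differentiation and the bounds $e^y/2\leq\cosh y\leq e^y$ for $y\geq0$ give
\begin{align}\label{cosh}
\partial_\nu F_\nu(r)=L^2r\int_0^rF_\nu(s)\,ds,\qquad L\int_0^r\sqrt{F_\nu(s)}\,ds\leq\frac2{\sqrt\nu}\sqrt{F_\nu(r)}.
\end{align}
Put $\nu_n=(\fm+1)(\sqrt n+4)^2$, $\delta_n=8(\sqrt n+4)^{-2}\leq\frac12$, and $h_n=8e^{2L}F_{\nu_n}(\tau)V^2$. We show by induction that
\begin{align}\label{ind}
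\fm^nv_n\leq h_n\qquad\text{and}\qquad\fm^n\beta_n^2\leq\delta_nh_n.
\end{align}
For $n=0$ this follows from Lemma~\ref{basic}(i). Suppose that \eqref{ind} holds up to $n$. Then $\fm^n\lVert\err_n\rVert_2^2\leq2h_{n+1}$. Lemma~\ref{basic}(ii), \eqref{exc}, and \eqref{cosh} yield
\begin{align*}
\fm^{(n+1)/2}|\beta_{n+1}|\leq L\sqrt{2\fm}\;\cI\bigl[\sqrt{h_{n+1}}\bigr]\leq\sqrt{\frac{8\fm}{\nu_{n+1}}h_{n+1}}\leq\sqrt{\delta_{n+1}h_{n+1}}.
\end{align*}
For the variance, $\fm v_1\leq\varsigma\leq h_1$ settles the case $n=0$. If $n\geq1$, the Lipschitz property and independence give
\begin{align*}
\tau^2\E[\Delta_n^2]\leq L^2\tau\,\cI\bigl[v_n+v_{n-1}+(\beta_n-\beta_{n-1})^2\bigr].
\end{align*}
By Lemma~\ref{basic}(iii) we have $mv_{n+1}=v_n+\tau^2\Var[\Delta_n]$. Hence
\begin{align*}
\fm^{n+1}v_{n+1}\leq h_n+(\fm+1)(1+2\delta_{n-1})L^2\tau\,\cI h_n.
\end{align*}
Moreover, $2\delta_{n-1}\leq4/(\sqrt{n-1}+4)\leq4/\sqrt{n+1}\leq8(\sqrt{n+1}-\sqrt n)$. This shows $(\fm+1)(1+2\delta_{n-1})\leq\nu_{n+1}-\nu_n$. By \eqref{exc} and the first identity in \eqref{cosh}, the right-hand side above is therefore at most $h_{n+1}$. This proves \eqref{ind}. The claim follows from $\fm^n\lVert\err_n\rVert_2^2\leq\frac32h_n$.
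\end{proof}

Rosenthal's inequality \cite[Theorem~3]{Ros} states that for $p>2$ and independent centered $Y_1,\ldots,Y_k\in L^p$ we have
\begin{align}\label{ros}
\E\Bigl[\Bigl|\sum_iY_i\Bigr|^p\Bigr]\leq C_p\Bigl(\Bigl(\sum_i\E[Y_i^2]\Bigr)^{p/2}+\sum_i\E[|Y_i|^p]\Bigr),
\end{align}
where $C_p$ depends only on $p$.
\begin{lemma}[From $L^2$ to $L^p$]\label{lp}
Let $p\in[2,q]$, $2\leq\fm\leq m$, and $n\in\N_0$. Let $h\geq V$ be a function such that $h^p$ is excessive and $\fm^{\ell/2}\lVert\err_\ell\rVert_2\leq h$ for $0\leq\ell\leq n$. Then $\fm^{\ell/2}\lVert\err_\ell\rVert_p\leq e^{C\fm}h$ for $0\leq\ell\leq n$, where $C$ depends only on $p$ and $L$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lp}]
We may assume $\kappa=p/2-1>0$. Let $y_j=\max_{0\leq\ell\leq j}\fm^{\ell p/2}\lVert\err_\ell\rVert_p^p$. Since $\err_0$ is deterministic, $y_0\leq h^p$. For $1\leq j\leq n$ we apply \eqref{ros} to \eqref{array} and add the bias. This gives
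\begin{align*}
\lVert\err_j\rVert_p^p\leq C\Bigl(\lVert\err_j\rVert_2^p+m^{-j(p-1)}V^p+\sum_{\ell=1}^{j-1}m^{-(j-\ell)(p-1)}\tau^p\,\E[|\Delta_\ell|^p]\Bigr).
\end{align*}
For $\ell<j$, Lemma~\ref{basic}(iv) shows $\fm^{\ell p/2}\tau^p\E[|\Delta_\ell|^p]\leq2(2L)^p\fm^{p/2}\cI y_{j-1}$. We multiply the last display by $\fm^{jp/2}$ and use $m\geq\fm$ together with
\begin{align*}
\fm^{p/2}\sum_{i\geq1}\fm^{-i\kappa}\leq\frac{\fm}{1-2^{-\kappa}}.
\end{align*}
As $y_j$ is nondecreasing in $j$, we arrive at $y_j\leq Ch^p+C\fm\,\cI y_{j-1}$ with $C\geq1$. Iteration and \eqref{exc} give $y_n\leq C\sum_{i\geq0}(C\fm)^i\cI^ih^p\leq Ce^{C\fm}h^p$.
\end{proof}
We take for $h$ the right-hand side in Lemma~\ref{l2}. For $p\in[2,q]$, $n\in\N_0$, and $2\leq\fm\leq m$ this gives
\begin{align}\label{upper}
\lVert\err_n\rVert_p\leq\fm^{-n/2}\exp\Bigl(L\sqrt{(\fm+1)n/2}+C\fm\Bigr)V,
\end{align}
with $C$ depending only on $p$ and $L$.

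\subsection{Lower error bounds for MLP approximations}
Define polynomials $P_n(z)=\sum_k\pi_{n,k}z^k$ by
\begin{align}\label{poly}
P_0=0,\qquad P_1=1,\qquad P_{n+1}=P_n+z(P_n+mP_{n-1}).
\end{align}
\begin{lemma}\label{comb}
For $m,n\in\N$ and $k\in\N_0$ we have
\begin{align}\label{pi}
\pi_{n,k}=\sum_{j=0}^k\binom kjm^j\binom{n-1-j}k\leq\frac{((m+1)n)^k}{k!}.
\end{align}
If $H\in\N_0$ and $n>2k+H$, then
\begin{align}\label{pi2}
\pi_{n,k}\geq\frac{((m+1)(n-2k))^k}{k!}\qquad\text{and}\qquad\pi_{n-H,k}\geq\Bigl(1-\frac{Hk}{n-2k}\Bigr)\pi_{n,k}.
\end{align}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{comb}]
By \eqref{poly} we have, as formal power series,
\begin{align*}
\sum_nP_n(z)y^n=\frac y{1-y-zy(1+my)}=\sum_kz^k\,\frac{y^{k+1}(1+my)^k}{(1-y)^{k+1}}.
\end{align*}
Comparing coefficients proves \eqref{pi}. For $n>2k$ and $j\leq k$, the number $k!\binom{n-1-j}k$ is a product of $k$ factors, each at least $n-2k$. Replacing $n$ by $n-H$ multiplies each factor by at least $1-H/(n-2k)$. Together with Bernoulli's inequality this proves \eqref{pi2}.
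\end{proof}

All our worst-case lower bounds come from the linear heat equations given by
\begin{align}\label{test}
d=1,\quad X_s^{t,x}=x+W_s-W_t,\quad f(y)=Ly,\quad g(x)=\cos(Rx),\quad V=1,
\end{align}
where $R\geq0$. Here $0\leq\varsigma\leq1$, and $\varsigma(t,x)\to\frac12$ as $R\to\infty$ for all $t<1$ and $x\in\R$.
\begin{lemma}\label{lower}
For all $m,n\in\N$ and $p\geq2$ we have $\cE_p(n,m)\geq L^n/n!$ and
\begin{align}\label{low}
2m^n\cE_p(n,m)^2\geq\sum_{k\geq0}\frac{\pi_{n,k}L^{2k}}{(2k-1)!!}\geq\frac14\exp\Bigl(L\sqrt{2(m+1)n}-8L^2(m+1)\Bigr).
\end{align}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lower}]
Consider \eqref{test}. For $R=0$ we have $u=e^{L\tau}\geq1$ and $\beta_n=-(L\cI)^nu$. Thus $|\beta_n(0,0)|\geq L^n/n!$.

For general $R$, conditioning on $\eta$ shows $\Var[\Delta_n]\geq L^2\E[(v_n+v_{n-1})(\eta)]$. With the positive operator $\cK=L^2\tau\cI$, Lemma~\ref{basic}(iii) gives $w_{n+1}\geq w_n+\cK(w_n+mw_{n-1})$. Hence $w_n\geq P_n(\cK)\varsigma$. We evaluate this at $(0,0)$ and let $R\to\infty$. Dominated convergence and $\cK^k1=(L\tau)^{2k}/(2k-1)!!$ prove the first inequality in \eqref{low}.

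Let $\lambda=L\sqrt{2(m+1)n}$, so that $4\lambda^2/n=8L^2(m+1)$. If $\lambda>n/4$, the exponent in \eqref{low} is negative, and the term $k=0$ suffices. If $\lambda\leq n/4$, then \eqref{pi2} gives for all $k\leq\lambda$ that
\begin{align*}
\frac{\pi_{n,k}L^{2k}}{(2k-1)!!}\geq\Bigl(1-\frac{2k}n\Bigr)^k\frac{\lambda^{2k}}{(2k)!}\geq e^{-4\lambda^2/n}\frac{\lambda^{2k}}{(2k)!}.
\end{align*}
Furthermore, $\sum_{k>\lambda}\frac{\lambda^{2k}}{(2k)!}\leq\frac1{2\lambda}\sum_k\frac{2k\lambda^{2k}}{(2k)!}=\frac12\sinh\lambda$. Therefore $\sum_{k\leq\lambda}\frac{\lambda^{2k}}{(2k)!}\geq\frac12\cosh\lambda\geq\frac14e^\lambda$, which proves the second inequality.
\end{proof}

The next lemma is not needed later. It shows that the upper bound $e^{Cm}$ in Theorem~\ref{main1}(i) cannot be improved to $e^{o(m)}$ in general.
\begin{lemma}\label{gap}
Let $L>32$, $k_m=\lfloor mL^4/64\rfloor$, and $n_m=2k_m+1$. Then
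\begin{align*}
\liminf_{m\to\infty}\frac{\ln(m^{n_m/2}\cE_4(n_m,m))}m\geq\frac{L^4}{256}>\frac{L^3}8\geq\limsup_{m\to\infty}\frac{\ln(m^{n_m/2}\cE_2(n_m,m))}m.
\end{align*}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{gap}]
The last inequality follows from Lemma~\ref{l2}. For the first one consider \eqref{test} and put $z_n=\E[Z_n^4]$. Fourth moments are superadditive over independent centered summands, and $\lVert Y+a\rVert_4\geq\frac12\lVert Y\rVert_4$ for centered $Y$ and $a\in\R$. We keep only the top level in \eqref{array} and condition on $\eta$ and $U_{n+1}(\eta)$. This gives
\begin{align*}
z_{n+2}\geq m^{-1}\E[D_{n+1}^4]\geq m(L/2)^4\tau^3\,\cI z_n.
\end{align*}
Moreover, $z_1\geq\varsigma^2$ and $(\tau^3\cI)^k1\geq\tau^{4k}/(4^kk!)$. For $k=k_m$ and $n=n_m$ we let $R\to\infty$ and obtain
\begin{align*}
16\,m^{2n}\cE_4(n,m)^4\geq\frac{(mL^4/64)^k}{4\,k!}\geq\frac{k^k}{4\,k!}=e^{(1+o(1))k}.
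\end{align*}
Taking logarithms finishes the proof.
\end{proof}

\subsection{Convergence and complexity analysis}
\begin{proof}[Proof of Theorem~\ref{main1}]
Item (i) follows from \eqref{upper} with $\fm=m$ and from \eqref{low}. With $\fm=2$, \eqref{upper} shows $\sup_{m\geq2}\cE_p(n,m)\to0$. The term $k=0$ in \eqref{low} shows $\cE_p(n,1)^2\geq\frac12$. This proves (ii).

For (iii), note that \eqref{costdef} implies $\cost_{1,m}=2m$ and, for $n\geq1$, that $m(1+\cost_{n-1,m})\leq\cost_{n,m}$ and $\cost_{n+1,m}=2m\cost_{n,m}+m(1+\cost_{n-1,m})$. Hence
\begin{align}\label{costb}
(2m)^n\leq\cost_{n,m}\leq(2m+1)^n.
\end{align}
Let $\Lambda=\ln(1/\epsilon)$. We have to show that the logarithm of the minimal cost equals $2\Lambda+(\ln4+o(1))\Lambda/\ln\Lambda$.

For the upper bound take $m=\lceil\Lambda/(\ln\Lambda)^3\rceil$ and $n=\lceil2\Lambda(1+(\ln\Lambda)^{-3/2})/\ln m\rceil$. Then $n\sim2\Lambda/\ln\Lambda$ and $\sqrt{mn}+m=O(\Lambda/(\ln\Lambda)^2)$. By (i) we have $\cE_p(n,m)\leq\epsilon$ for small $\epsilon$. In addition,
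\begin{align*}
n\ln(2m+1)=n\ln m+(\ln2+o(1))n=2\Lambda+(\ln4+o(1))\Lambda/\ln\Lambda.
\end{align*}

For the lower bound let $\cE_p(n,m)\leq\epsilon$ and fix $\delta>0$. Since $\cE_p(n,m)\geq L^n/n!$, we have $n\to\infty$ as $\epsilon\to0$. The term $k=0$ in \eqref{low} gives $n\ln m\geq2\Lambda-\ln2$. If $m\leq n^{1+\delta}$, this forces $n\geq(\frac2{1+\delta}-o(1))\Lambda/\ln\Lambda$, and \eqref{costb} yields
\begin{align*}
\ln\cost_{n,m}\geq2\Lambda+\Bigl(\frac{\ln4}{1+\delta}-o(1)\Bigr)\frac\Lambda{\ln\Lambda}.
\end{align*}
If $m>n^{1+\delta}$, we use the term $k=\lfloor(n-1)/2\rfloor$ in \eqref{low}. Here $\pi_{n,k}\geq m^k$ and $(2k-1)!!\leq n^k$. With $\delta'=\delta/(3+3\delta)$ we get $2\epsilon^2m^n\geq(L^2m/n)^k\geq m^{\delta'n}$ for large $n$. Thus $\ln\cost_{n,m}\geq(2\Lambda-\ln2)/(1-\delta')$, which is larger still. Letting $\delta\to0$ proves (iii).
\end{proof}

\section{Error asymptotics for individual PDEs}\label{s3}
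In this section $q\geq4$, and $f'$ exists and is globally $\alpha$-H\"older continuous for some $\alpha\in(0,1]$. We put
\begin{align*}
b=f'\circ u,\qquad\cK h=\tau\,\cI[b^2h].
\end{align*}
Then $|b|\leq L$, and \eqref{exc} gives $\cK^kV^4\leq L^{2k}V^4/k!$. Constants $C<\infty$ and $\rho\in(0,1)$ may increase from line to line. They do not depend on $n$, $m$, or $(t,x)$.

\subsection{Linearization of the variance recursion}
\begin{lemma}\label{lin}
For all $m\geq2$ and $n\in\N_0$ we have $m^{n/2}|\beta_n|\leq e^{Cm}\rho^nV^2$. For $n\geq1$ we have
\begin{align}\label{rec}
w_{n+1}=w_n+\cK(w_n+mw_{n-1})+r_n\qquad\text{with}\qquad|r_n|\leq e^{Cm}\rho^nV^4.
\end{align}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lin}]
By Young's inequality, $\rho^ne^{C\sqrt{mn}}\leq\rho^{n/2}e^{C'm}$ for a suitable $C'$. So factors $e^{C\sqrt{mn}}$ can be absorbed by enlarging $\rho$ and $C$.

Let $Q_n=f(U_n)-f(u)-b\,\err_n$. Then $|Q_n|\leq C|\err_n|^{1+\alpha}$, and \eqref{upper} with $p=4$ and $\fm=m$ gives
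\begin{align*}
m^{n/2}\lVert Q_n\rVert_2\leq2^{-\alpha n/2}e^{C(\sqrt{mn}+m)}V^2\leq e^{Cm}\rho^nV^2.
\end{align*}
Lemma~\ref{basic}(ii) shows $|\beta_{n+1}|\leq L\,\cI|\beta_n|+\cI\lVert Q_n\rVert_2$. By iteration and \eqref{exc},
\begin{align*}
|\beta_n|\leq L^n\cI^n|u|+\sum_{j=1}^nL^{j-1}\cI^j\lVert Q_{n-j}\rVert_2\leq m^{-n/2}\rho^ne^{Cm}V^2\sum_{j\geq0}\frac{(L\sqrt m/\rho)^j}{j!}.
\end{align*}
This proves the bound on the bias.

Next, define $Q'_n$ like $Q_n$ with $U'_n$ in place of $U_n$. We split $\Delta_n=\Delta_n^0+\Delta_n^1$, where
\begin{align*}
\Delta^0_n&=\bigl(b\,(U_n-\E[U_n])-b\,(U'_{n-1}-\E[U'_{n-1}])\bigr)(\eta),\\
\Delta^1_n&=\bigl(b\,(\beta_n-\beta_{n-1})+Q_n-Q'_{n-1}\bigr)(\eta).
\end{align*}
Given $\eta$, the two terms of $\Delta_n^0$ are independent and centered. Hence $m^n\tau^2\Var[\Delta_n^0]=\cK(w_n+mw_{n-1})$. The bounds above, \eqref{upper}, and the excessivity of $V^2$ and $V^4$ give
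\begin{align*}
m^{n/2}\lVert\Delta_n^0\rVert_2\leq e^{C(\sqrt{mn}+m)}V,\qquad m^{n/2}\lVert\Delta_n^1\rVert_2\leq e^{Cm}\rho^nV^2.
\end{align*}
Now \eqref{rec} follows from Lemma~\ref{basic}(iii) and the inequality $|\Var[\Delta_n]-\Var[\Delta_n^0]|\leq2\lVert\Delta^0_n\rVert_2\lVert\Delta_n^1\rVert_2+\lVert\Delta_n^1\rVert_2^2$.
\end{proof}

By \eqref{poly}, \eqref{rec}, and induction on $n$ we have for $1\leq N\leq n$ that
\begin{align}\label{duh}
w_n=P_{n-N+1}(\cK)w_N+mP_{n-N}(\cK)\cK w_{N-1}+\sum_{j=N}^{n-1}P_{n-j}(\cK)r_j.
\end{align}
The first two terms are nonnegative. By \eqref{pi} and the inequality $\sum_ky^k/(k!)^2\leq e^{2\sqrt y}$, the last term satisfies
\begin{align}\label{rem}
\Bigl|\sum_{j=N}^{n-1}P_{n-j}(\cK)r_j\Bigr|\leq\rho^Ne^{C(\sqrt{mn}+m)}V^4.
\end{align}

\subsection{The variance operator of a Markov process}
From here on \eqref{gamma} defines $\Gamma$ on all of $[0,1]\times\R^d$. Let $A^{t,x}_s=\int_t^s(1-r)\,b^2(r,X_r^{t,x})\,dr$, so that $\Gamma(t,x)=\operatorname{ess\,sup}A_1^{t,x}$.
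\begin{lemma}\label{mk}
Assume \eqref{markov}.
\begin{enumerate}[(i)]
\item For all $k\in\N_0$ and measurable $h\geq0$ we have
\begin{align*}
(\cK^{k+1}h)(t,x)=\frac{1-t}{k!}\,\E\Bigl[\int_t^1(A_s^{t,x})^k\,(b^2h)(s,X_s^{t,x})\,ds\Bigr].
\end{align*}
\item The function $\Gamma$ is measurable. For all $t\leq s$ and $x$ we have $\Gamma(s,X_s^{t,x})\leq\Gamma(t,x)$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{mk}]
By \eqref{markov} and Tonelli's theorem, $(\cK^{k+1}h)(t,x)$ equals
\begin{align*}
(1-t)\,\E\Bigl[\int_{t<s_1<\dots<s_k<s<1}(b^2h)(s,X^{t,x}_s)\prod_{j=1}^k(1-s_j)\,b^2(s_j,X^{t,x}_{s_j})\,ds_1\cdots ds_k\,ds\Bigr].
\end{align*}
Integration over $s_1,\ldots,s_k$ proves (i).

The functions $\Gamma_k(t,x)=\E[(A_1^{t,x})^k]$ are measurable, and $\Gamma=\lim_k\Gamma_k^{1/k}$. Expanding the power as above and using \eqref{markov} we find
\begin{align*}
\E[\Gamma_k(s,X_s^{t,x})]=\E[(A_1^{t,x}-A_s^{t,x})^k]\leq\Gamma(t,x)^k.
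\end{align*}
For $\gamma>\Gamma(t,x)$ the series $\sum_k\gamma^{-k}\Gamma_k(s,X_s^{t,x})$ thus has finite expectation. So it converges almost surely, which implies $\Gamma(s,X_s^{t,x})\leq\gamma$ almost surely. This proves (ii).
\end{proof}

\subsection{The exact error exponent}
\begin{proof}[Proof of Theorem~\ref{main2}(i)]
Write $\nu=(m+1)n$. We start with the upper bound. Lemma~\ref{mk}(i) gives $\cK^{k+1}V^4\leq L^2\Gamma^kV^4/k!$. By \eqref{pi} we obtain for all $j\leq n$ that
\begin{align*}
P_j(\cK)V^4\leq\Bigl(1+L^2\nu\sum_{k\geq0}\frac{(\nu\Gamma)^k}{(k!)^2}\Bigr)V^4\leq(1+L^2\nu)e^{2\sqrt{\nu\Gamma}}V^4.
\end{align*}
Hence \eqref{duh} with $N=1$ and Lemma~\ref{lin} show for $0\leq\ell\leq n$ that
\begin{align*}
m^\ell\lVert\err_\ell\rVert_2^2=w_\ell+m^\ell\beta_\ell^2\leq e^{Cm}\,n\,e^{2\sqrt{\nu\Gamma}}V^4.
\end{align*}
Since $2p\leq q$, Lemma~\ref{mk}(ii) shows that $e^{p\sqrt{\nu\Gamma}}V^{2p}$ is excessive. Lemma~\ref{lp} therefore yields, for all $n\geq1$ and $m\geq2$,
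\begin{align}\label{ub}
\max_{0\leq\ell\leq n}m^{\ell/2}\lVert\err_\ell\rVert_p\leq B_n:=e^{Cm}\sqrt n\,e^{\sqrt{\nu\Gamma}}V^2.
\end{align}
For $m=M_n=o(n)$ we have $m+\ln n=o(\sqrt\nu)$. This gives the upper bound.

We now fix $(t,x)$ and let $m=M_n$. Since $m^n\lVert\err_n\rVert_p^2\geq w_n$, it remains to prove
\begin{align}\label{lb}
\liminf_{n\to\infty}\frac{\ln w_n(t,x)}{2\sqrt\nu}\geq\sqrt{\Gamma(t,x)}.
\end{align}
If $\Gamma(t,x)=0$, this follows from $w_n\geq\varsigma>0$. Otherwise let $0<\gamma<\Gamma(t,x)$ and $\delta\in(0,\frac12)$. The event $\{A_1^{t,x}>\gamma\}$ has positive probability. On this event, the set of $s<1$ with $A_s^{t,x}\geq\gamma$ and $b(s,X_s^{t,x})\neq0$ has positive Lebesgue measure. As $\varsigma>0$ on $[0,1)\times\R^d$, it follows that
\begin{align*}
\kappa:=(1-t)\,\E\Bigl[\int_t^1\mathbf{1}_{\{A_s^{t,x}\geq\gamma\}}(b^2\varsigma)(s,X_s^{t,x})\,ds\Bigr]>0.
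\end{align*}
By Lemma~\ref{mk}(i) we have $(\cK^{k+1}\varsigma)(t,x)\geq\kappa\gamma^k/k!$ for all $k\in\N_0$.

Let $N=\lceil\delta n\rceil$, $\nu'=(1-2\delta)\nu$, and $k=\lfloor\sqrt{\nu'\gamma}\rfloor$. Then $k\to\infty$ and $k=o(n)$. For large $n$, \eqref{pi2} gives $\pi_{n-N+1,k+1}\geq(\nu')^{k+1}/(k+1)!\geq(\nu')^k/k!$. The right-hand side of \eqref{rem} tends to zero at $(t,x)$. Since $w_N\geq\varsigma$, a single term of \eqref{duh} gives
\begin{align*}
w_n(t,x)\geq\kappa\frac{(\nu'\gamma)^k}{(k!)^2}-o(1)\geq\kappa\Bigl(\frac{k^k}{k!}\Bigr)^2-o(1)=e^{(2+o(1))k}.
\end{align*}
Letting $\delta\to0$ and $\gamma\to\Gamma(t,x)$ proves \eqref{lb}.
\end{proof}

\section{Central limit theorems for MLP approximations}\label{s4}
\subsection{Fixed bases}
In this subsection $m\geq2$ is fixed, and constants may depend on it.
\begin{lemma}\label{ratio}
Let $f$ and $q$ be as in Section~\ref{s3}, let $\varsigma(t,x)>0$, and let $H_n\in\N_0$ satisfy $H_n=o(\sqrt n)$. Then $w_{n-H_n}(t,x)/w_n(t,x)\to1$.
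\end{lemma}
\begin{proof}[Proof of Lemma~\ref{ratio}]
Let $N=\lceil n/2\rceil$ and let $n$ be large. By \eqref{duh} and \eqref{rem} we have at $(t,x)$, for $j\in\{n-H_n,n\}$,
\begin{align*}
w_j=\sum_{k\geq0}T_{j,k}+o(1),\qquad T_{j,k}=\pi_{j-N+1,k}\,\cK^kw_N+m\,\pi_{j-N,k}\,\cK^{k+1}w_{N-1}\geq0.
\end{align*}
Lemma~\ref{l2} shows $w_N+m\cK w_{N-1}\leq e^{C\sqrt n}V^4$ everywhere. With $\nu=(m+1)n$, \eqref{pi} hence gives for every $K>0$ that
\begin{align*}
\sum_{k>K\sqrt n}T_{n,k}\leq e^{C\sqrt n}V^4\sum_{k>K\sqrt n}\frac{(L^2\nu)^k}{(k!)^2}\leq\exp\bigl((C-K)\sqrt n+2L\sqrt{e\nu}\bigr)V^4.
\end{align*}
We fix $K$ so large that this tends to zero. For $k\leq K\sqrt n$ we have $H_nk=o(n)$. So \eqref{pi2} gives $T_{n-H_n,k}\geq(1-o(1))T_{n,k}$, uniformly in these $k$. Thus $w_{n-H_n}\geq(1-o(1))w_n-o(1)$. The claim follows because $w_n\geq w_{n-H_n}\geq\varsigma>0$ at $(t,x)$.
\end{proof}

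\begin{proof}[Proof of Theorem~\ref{main2}(ii)]
Let $p=q/2>2$ and let $B_n$ be as in \eqref{ub}. Since $B_n^p$ is excessive, Lemma~\ref{basic}(iv) and $\lVert D_0\rVert_p\leq2V$ give $\E[|D_\ell|^p]\leq CB_n^p$ for $0\leq\ell<n$. From now on all functions are evaluated at $(t,x)$.

By \eqref{ub} and \eqref{lb}, the numbers $G_n=\ln(B_n/\sqrt{w_n})$ satisfy $0\leq G_n=o(\sqrt n)$. Put $H_n=\lceil n^{1/4}(1+G_n)^{1/2}\rceil$. Then
\begin{align*}
H_n=o(\sqrt n)\qquad\text{and}\qquad1+G_n=o(H_n).
\end{align*}
We split \eqref{array} as $Z_n=S_n+S'_n$, where $S_n$ collects the levels $\ell<n-H_n$. By Lemma~\ref{ratio} we have $\Var[S_n]=w_{n-H_n}\sim w_n$ and $\E[(S'_n)^2]=w_n-w_{n-H_n}=o(w_n)$. The independent centered summands of $S_n$ satisfy
\begin{align*}
w_n^{-p/2}\sum_{\ell<n-H_n}m^{n-\ell}\,\E\bigl[|m^{-(n-\ell)/2}D_\ell|^p\bigr]\leq C\,m^{-(p/2-1)H_n}e^{pG_n}\to0.
\end{align*}
Lyapunov's central limit theorem shows $S_n/\sqrt{w_n}\Rightarrow\mathcal{N}(0,1)$. Finally, $m^{n/2}\beta_n/\sqrt{w_n}\to0$ by Lemma~\ref{lin} and $w_n\geq\varsigma>0$. Since $\err_n/\sqrt{v_n}=(S_n+S'_n+m^{n/2}\beta_n)/\sqrt{w_n}$, Slutsky's lemma gives the assertion.
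\end{proof}

\subsection{Growing bases and Lipschitz nonlinearities}
Without smoothness we cannot rule out that the variance is carried by rare events. We therefore normalize by an Orlicz-type scale, in the spirit of Klass \cite{Klass}.
\begin{proof}[Proof of Theorem~\ref{main3}]
All functions are evaluated at $(t,x)$. For $y\in\R$ let $\psi(y)=y^2/(1+|y|)$ and $\chi(y)=|y|^3/(1+|y|)^2$. For $m\geq2$ and $\lambda\geq1$ we have
\begin{align}\label{psi}
\chi(y)\leq\psi(y)\leq y^2,\qquad\psi(\lambda y)\leq\lambda^2\psi(y),\qquad m\,\psi(y/\sqrt m)\geq\psi(y)+\tfrac14\chi(y).
\end{align}
The last inequality holds because
\begin{align*}
m\,\psi(y/\sqrt m)-\psi(y)=\frac{(1-m^{-1/2})|y|^3}{(1+|y|)(1+|y|/\sqrt m)}.
\end{align*}

Fix $m\geq2$ for the moment. Let $(Y_{n,i})_i$ be the family of all summands in \eqref{array}, and let $\Psi_n(a)=\sum_i\E[\psi(Y_{n,i}/a)]$ for $a>0$. Since $\varsigma>0$, this function decreases strictly and continuously from $\infty$ to $0$. Define $a_{n,m}$ and $\lambda_{n,m}$ by
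\begin{align*}
\Psi_n(a_{n,m})=1,\qquad\lambda_{n,m}=\sum_i\E[\chi(Y_{n,i}/a_{n,m})]\in[0,1].
\end{align*}
Let $a_0>0$ satisfy $\E[\psi(D_0/a_0)]=1$. This number does not depend on $m$. By \eqref{psi} we have $a_{1,m}\geq a_0$ and $a_{n,m}^2\leq w_n$.

By \eqref{array}, the family for $n+1$ contains $m$ copies of $Y_{n,i}/\sqrt m$ for every $i$. So \eqref{psi} gives $\Psi_{n+1}(a_{n,m})\geq1+\lambda_{n,m}/4$. In particular $a_{n+1,m}\geq a_{n,m}$. Using \eqref{psi} again we get
\begin{align*}
(a_{n+1,m}/a_{n,m})^2\geq\Psi_{n+1}(a_{n,m})\geq1+\lambda_{n,m}/4\geq e^{\lambda_{n,m}/5}.
\end{align*}
We multiply these inequalities and apply Lemma~\ref{l2}. For all $N\in\N$ this gives
\begin{align*}
\sum_{n=1}^N\lambda_{n,m}\leq5\ln\frac{w_{N+1}}{a_0^2}\leq C\sqrt{mN},
\end{align*}
with $C$ independent of $m$ and $N$. Summing over $2\leq m\leq\max_{n\leq N}M_n=o(N^{1/3})$ yields $\sum_{n\leq N}\lambda_{n,M_n}=o(N)$. A nonnegative sequence whose Ces\`aro means vanish tends to zero along a set of density one. Let $\mathcal{S}$ be such a set for $\lambda_n:=\lambda_{n,M_n}$.

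Now let $m=M_n$, let $\mathcal{S}\ni n\to\infty$, and write $\tilde Y_{n,i}=Y_{n,i}/a_{n,M_n}$. Fix $\xi\in\R$ and put $\zeta_{n,i}=\E[e^{\mathrm{i}\xi\tilde Y_{n,i}}]-1$. Treating $|y|\leq1$ and $|y|>1$ separately we see that
\begin{align*}
\bigl|e^{\mathrm{i}\xi y}-1-\mathrm{i}\xi y+\tfrac12\xi^2\psi(y)\bigr|\leq C_\xi\,\chi(y).
\end{align*}
The $\tilde Y_{n,i}$ are centered. Hence $|\sum_i\zeta_{n,i}+\xi^2/2|\leq C_\xi\lambda_n\to0$ and $|\zeta_{n,i}|\leq(C_\xi+\xi^2)\E[\psi(\tilde Y_{n,i})]$. For every $\delta>0$ we have $\psi\leq\delta^2+(1+1/\delta)\chi$. So $\max_i|\zeta_{n,i}|\to0$, while $\sum_i|\zeta_{n,i}|$ stays bounded. It follows that $\prod_i(1+\zeta_{n,i})\to e^{-\xi^2/2}$. By L\'evy's continuity theorem this proves the first claim with $s_n=M_n^{-n/2}a_{n,M_n}$.

Under the additional assumptions, Lemma~\ref{lin} gives $|\beta_n|/s_n\leq e^{CM_n}\rho^nV^2/a_0\to0$. This proves the second claim.
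\end{proof}

\begin{thebibliography}{99}
\bibitem{BK} \textsc{Ben Alaya, M., and Kebaier, A.} Central limit theorem for the multilevel Monte Carlo Euler method. \emph{Ann. Appl. Probab. 25} (2015), 211--234.
\bibitem{BDFJK} \textsc{Beretti, T., Do, T., Fern\'andez-Hern\'andez, A., Jentzen, A., and Kuckuck, B.} Polynomial tractability through nonlinear Monte Carlo: Gradient dependent semilinear heat equations can be solved without the curse of dimensionality. arXiv:2612.44687.
\bibitem{EHJK} \textsc{E, W., Hutzenthaler, M., Jentzen, A., and Kruse, T.} Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. arXiv:1607.03295.
\bibitem{GJW} \textsc{Giles, M.~B., Jentzen, A., and Welti, T.} Generalised multilevel Picard approximations. arXiv:1911.03188.
\bibitem{GLP} \textsc{Giorgi, D., Lemaire, V., and Pag\`es, G.} Limit theorems for weighted and regular multilevel estimators. arXiv:1611.05275.
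\bibitem{HJKN} \textsc{Hutzenthaler, M., Jentzen, A., Kruse, T., and Nguyen, T.~A.} Multilevel Picard approximations for high-dimensional semilinear second-order PDEs with Lipschitz nonlinearities. arXiv:2009.02484.
\bibitem{HJKNW} \textsc{Hutzenthaler, M., Jentzen, A., Kruse, T., Nguyen, T.~A., and von Wurstemberger, P.} Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. arXiv:1807.01212.
\bibitem{HJKP} \textsc{Hutzenthaler, M., Jentzen, A., Kuckuck, B., and Padgett, J.~L.} Strong $L^p$-error analysis of nonlinear Monte Carlo approximations for high-dimensional semilinear partial differential equations. arXiv:2110.08297.
\bibitem{HKN} \textsc{Hutzenthaler, M., Kruse, T., and Nguyen, T.~A.} On the speed of convergence of Picard iterations of backward stochastic differential equations. arXiv:2107.01840.
\bibitem{HN22} \textsc{Hutzenthaler, M., and Nguyen, T.~A.} Multilevel Picard approximations for high-dimensional decoupled forward-backward stochastic differential equations. arXiv:2204.08511.
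\bibitem{HN25} \textsc{Hutzenthaler, M., and Nguyen, T.~A.} Full history recursive multilevel Picard approximations suffer from the curse of dimensionality for the Hamilton--Jacobi--Bellman equation of a stochastic control problem. Preprint (2025).
\bibitem{Klass} \textsc{Klass, M.~J.} A method of approximating expectations of functions of sums of independent random variables. \emph{Ann. Probab. 9} (1981), 413--428.
\bibitem{NN} \textsc{Neufeld, A., and Nguyen, T.~A.} Multilevel Picard approximations and deep neural networks with ReLU, leaky ReLU, and softplus activation overcome the curse of dimensionality when approximating semilinear parabolic partial differential equations in $L^p$-sense. arXiv:2409.20431.
\bibitem{Ros} \textsc{Rosenthal, H.~P.} On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel J. Math. 8} (1970), 273--303.
\end{thebibliography}
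\end{document}
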